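\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\Obj}{\mathrm{Obj}}
\newcommand{\Sub}{\mathrm{Sub}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\uN}{\underline{N}}
\allowdisplaybreaks

\begin{document}

\title{Constant-Momentum FISTA on the Strongly Convex Lasso:\\ Two Linear Rates and the Role of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Shi and Yuan showed that FISTA with step size $s$ and momentum $1/(1+2\sqrt{\mu s})$ converges on the $\mu$-strongly convex Lasso at the rate $(1+c\sqrt{\mu s})^{-k}$ with $c=1/4$. We determine how far the exponent $c$ can be raised, and find that the answer depends on the number $d$ of variables. Put $\kappa=1/(\mu s)$. For all $s\le 1/L$, the objective gap and the squared proximal subgradient norm decay with exponent $4/3$, to leading order in $\sqrt{\mu s}$, with an absolute prefactor. They also decay with exponent $2$, that of plain least squares, with a prefactor $(C\kappa)^{5d}$. The second bound is global and needs no strict complementarity. Our main result is a matching construction. For $s=1/L$, sufficiently large $\kappa$ and every $d\ge6$, there is a Lasso problem on which, up to a fixed power of $\kappa$, the error at one of any two consecutive iterates decays with exponent at most $4/3+o(1)$ for $\frac19(d-5)\sqrt\kappa\log\kappa$ iterations. Thus, for $s=1/L$ and large $\kappa$ and $d$, every fixed exponent in $(4/3,2]$ costs a prefactor $\kappa^{\Theta(d)}$, and no larger fixed exponent is possible. The construction encodes a chain of bouncing balls, each launching the next, in a matrix with only two distinct singular values.
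\end{abstract}

\section{Introduction}
\label{sec: intro}

In image deblurring and many other linear inverse problems, a sparse signal is recovered from its measurements by solving the Lasso
\begin{equation}
\label{eqn: lasso}
\min_{x\in\mathbb R^d}\ \Phi(x):=\frac12\|Ax-b\|^2+\lambda\|x\|_1,\qquad \lambda>0.
\end{equation}
Li, Shi and Yuan~\cite{LSY} argue that the least-squares term should be treated as strongly convex, although very ill-conditioned. Accordingly, we assume throughout that $\mu I\preceq A^TA\preceq LI$ with $0<\mu<L$. The algorithm they analyze, which is what FISTA means in this paper, is
\begin{equation}
\label{eqn: fista}
\left\{\begin{aligned}
&x_k=y_{k-1}-sG_s(y_{k-1}),\\
&y_k=x_k+\frac{x_k-x_{k-1}}{1+2\sqrt{\mu s}},
\end{aligned}\right.
\end{equation}
where $y_0=x_0$, $0<s\le1/L$, and $G_s$ is the proximal subgradient operator. We write
\[
q=\sqrt{\mu s},\qquad \kappa=q^{-2},\qquad \beta=(1+2q)^{-1},
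\]
so that $\kappa=L/\mu$ when $s=1/L$. A rate $(1+cq+O(q^2))^{-k}$ is said to have \emph{exponent} $c$.

Theorem 5.1 of~\cite{LSY} gives the exponent $1/4$ for the objective gap and, when $s<1/L$, for $\|G_s(y_k)\|^2$. Without the $\ell_1$ term, an eigenvalue computation gives the exponent $2$. On general smooth strongly convex functions, Nesterov's method has the exponent $4/3$, and a single finite-dimensional function attains its worst-case rate forever~\cite{PS}. The Lasso consists of finitely many quadratic pieces with a common Hessian. We ask which of these two behaviors it shows in the worst case.

\paragraph{Two mechanical phenomena}
The following picture is only motivation. On the time scale $t=qk$, FISTA resembles a particle with friction coefficient $2$, which loses energy at four times its kinetic energy. A harmonic oscillator holds on average one half of its energy in kinetic form, which gives the exponent $2$. A ball bouncing under gravity holds only one third, which gives $4/3$.

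An $\ell_1$ term can supply the gravity. However, the bounces become more frequent as the energy decreases, and after about $\sqrt\kappa\log\kappa$ iterations the discretization damps them out. To remain slow, the system must first pass the energy of this fast vibration to a new, slowly moving ball. We show that the Lasso can do so with three variables per ball, and that each variable can cause only a bounded number of such delays.

\subsection{Main contributions}

Let $x^\star$ be the minimizer of~\eqref{eqn: lasso}. For $x_0\ne x^\star$, we normalize the two errors studied in~\cite{LSY} as
\[
\Obj(k)=\frac{s\,(\Phi(x_k)-\Phi(x^\star))}{\|x_0-x^\star\|^2},\qquad
\Sub(k)=\frac{s^2\|G_s(y_k)\|^2}{\|x_0-x^\star\|^2}.
\]
Every statement about $\Err$ holds for both $\Err=\Obj$ and $\Err=\Sub$. The letter $C$ and the constants in $O(\cdot)$ are absolute and may change from line to line.

\paragraph{Two global linear rates}
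For all $0<s\le1/L$ and $k\ge1$, Theorem~\ref{thm: upper} gives
\[
\Err(k)\le\min\left\{\frac{C}{(1+2q)^{2k/3}},\ \frac{(C\kappa)^{5d}}{(1+2q)^{k}}\right\}.
\]
The second bound replaces $1/4$ by $2$. Its prefactor does not depend on $b$, on $\lambda$, or on how nearly strict complementarity fails.

\paragraph{A Lasso problem with a long slow phase}
Let $s=1/L$, $d\ge6$, and let $\kappa$ exceed an absolute constant. Theorem~\ref{thm: lower} constructs a problem~\eqref{eqn: lasso} and an initial point such that
\[
\max\{\Err(k),\Err(k+1)\}\ge\kappa^{-4}\exp\left(-\Big(\frac43+C\,\frac{\log\log\kappa}{\log\kappa}\Big)\frac{k}{\sqrt\kappa}\right)
\]
for $1\le k\le\frac19(d-5)\sqrt\kappa\log\kappa$. By the upper bound, this duration is optimal up to a constant factor. For large $d$ and $\kappa$, the worst-case exponent therefore passes from $4/3$ to $2$ when $k$ is of order $d\sqrt\kappa\log\kappa$.

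\paragraph{The price of each exponent}
For $s=1/L$ and large $\kappa$ and $d$, the best prefactor for a fixed exponent $c$ is bounded if $c\le4/3$, is $\kappa^{\Theta((c-4/3)d)}$ if $4/3<c\le2$, and is infinite if $c>2$. Corollary~\ref{coro: price} gives the precise statement.

\subsection{Related works and organization}

FISTA was introduced by Beck and Teboulle~\cite{BT}. With Nesterov's constant momentum $(1-q)/(1+q)$, which differs from $\beta$ by $O(q^2)$, the textbook guarantee has exponent $1$~\cite[Chapter 10]{Beck}. The exponent $4/3$ is known from Lyapunov analyses of the limiting differential equation~\cite{MTB,DSZ}. Our first upper bound is its counterpart for~\eqref{eqn: fista}, and we claim no novelty for that constant. The observation that $|x|$ produces a factor $2/3$ in the decay of damped motion is also known, in the setting of vanishing friction~\cite{AAD}.

The closest lower bound is due to Pokutta and Stellato~\cite{PS}. They characterize the worst-case asymptotic factor of Nesterov's method on smooth strongly convex functions and show that it is $1-4/(3\sqrt\kappa)+o(\kappa^{-1/2})$. Their hard functions interpolate self-similar combinations of planar spirals. Our second upper bound shows that no fixed Lasso problem keeps FISTA at such a rate forever. We therefore need a different construction, and we also determine how long it can last.

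The local linear convergence of FISTA-type methods on the Lasso is studied in~\cite{TBZ,LFP,JM}. The sharp rates there come from a spectral analysis after the support has been identified, under a nondegeneracy condition. Our bound with exponent $2$ holds from the first iteration and is uniform over all problems with given $d$ and $\kappa$. Finally, our lower bound concerns the algorithm~\eqref{eqn: fista} only. The method Prox-ITEM~\cite{UTDT} has exponent $2$ for the squared distance, in every dimension.

Section~\ref{sec: prelim} fixes notation, and Section~\ref{sec: ineq} proves two inequalities for the Lasso. Section~\ref{sec: upper} derives the two rates from them. Section~\ref{sec: chain} analyzes the chain of balls in discrete time, and Section~\ref{sec: lower} realizes it as a Lasso problem. Section~\ref{sec: discussion} discusses limitations.

\section{Preliminaries}
\label{sec: prelim}

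Let $f(x)=\frac12\|Ax-b\|^2$ and $t_+=\max\{t,0\}$. Coordinates in $\mathbb R^d$ are written as superscripts. For a positive semidefinite matrix $M$, put $\langle x,y\rangle_M=\langle x,My\rangle$ and $\|x\|_M^2=\langle x,x\rangle_M$.

\begin{defn}
The proximal step $P_s$ and the proximal subgradient operator $G_s$ are
\[
P_s(y)=\mathrm{soft}_{s\lambda}\big(y-s\nabla f(y)\big),\qquad G_s(y)=\frac{y-P_s(y)}{s},
\]
where $\mathrm{soft}_a(t)=(|t|-a)_+\,\mathrm{sgn}(t)$ acts on each coordinate.
\end{defn}

\begin{defn}
For $s=1/L$ and $c>0$, the optimal prefactor for the exponent $c$ is
\[
\Gamma(c,d,\kappa)=\sup\ (1+2q)^{ck/2}\,\Err(k).
\]
The supremum is over $k\ge1$, all problems~\eqref{eqn: lasso} in dimension $d$ with $\mu I\preceq A^TA\preceq LI$, and all $x_0\neq x^\star$.
\end{defn}

Soft-thresholding is nonexpansive, so $\|P_s(y)-x^\star\|\le(1-q^2)\|y-x^\star\|$. Together with strong convexity, this gives
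\begin{equation}
\label{eqn: growth}
s(\Phi(x)-\Phi(x^\star))\ge\frac{q^2}{2}\|x-x^\star\|^2,\qquad s\|G_s(y)\|\ge q^2\|y-x^\star\|.
\end{equation}

Put $Q=sA^TA$ and $M=I-Q$. Then $q^2I\preceq Q\preceq I$ and $0\preceq M\preceq(1-q^2)I$. The vector $\xi=-\nabla f(x^\star)$ is a subgradient of $\lambda\|\cdot\|_1$ at $x^\star$. Hence
\begin{equation}
\label{eqn: hinges}
h(x):=s\big(\lambda\|x\|_1-\langle\xi,x\rangle\big)=\sum_{i=1}^d\sum_{\pm}a^{i,\pm}(\pm x^i)_+,\qquad a^{i,\pm}=s(\lambda\mp\xi^i)\ge0,
\end{equation}
is a sum of $2d$ nonnegative terms that vanish at $x^\star$. We call these terms \emph{hinges}, and the numbers $a^{i,\pm}$ their \emph{slopes}. Along the iteration we write $e_k=x_k-x^\star$, $\delta_k=x_k-x_{k-1}$ with $\delta_0=0$, $h_k=h(x_k)$, and
\[
\phi_k=s(\Phi(x_k)-\Phi(x^\star))=\tfrac12\|e_k\|_Q^2+h_k.
\]

\section{Two inequalities for the Lasso}
\label{sec: ineq}

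Since $f$ is quadratic, the pivotal inequality of~\cite{LSY} can be replaced by two inequalities in the semi-inner product given by $M$.

\begin{lemma}
Let $0<s\le1/L$. For every $k\ge0$ there is $n_{k+1}\in\partial h(x_{k+1})$ such that
\begin{equation}
\label{eqn: optimality}
Qe_{k+1}+n_{k+1}=M(\beta\delta_k-\delta_{k+1}).
\end{equation}
Moreover,
\begin{align}
\phi_{k+1}-\phi_k+\tfrac12\|\delta_{k+1}\|_Q^2&\le\langle\beta\delta_k-\delta_{k+1},\delta_{k+1}\rangle_M,\label{eqn: ineq-a}\\
\phi_{k+1}+\tfrac12\|e_{k+1}\|_Q^2&\le\langle\beta\delta_k-\delta_{k+1},e_{k+1}\rangle_M.\label{eqn: ineq-b}
\end{align}
\end{lemma}

\begin{proof}
The optimality condition for the proximal step is $e_{k+1}+n_{k+1}=M(e_k+\beta\delta_k)$. Subtracting $Me_{k+1}$ gives~\eqref{eqn: optimality}. By convexity of $h$, every $x$ satisfies
\[
s\Phi(x)\ge s\Phi(x_{k+1})+\langle Qe_{k+1}+n_{k+1},x-x_{k+1}\rangle+\tfrac12\|x-x_{k+1}\|_Q^2.
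\]
Take $x=x_k$ and $x=x^\star$.
\end{proof}

For $k=0$, inequality~\eqref{eqn: ineq-b} gives $\|e_1\|^2\le\langle e_0,e_1\rangle_M$ and $\phi_1\le\langle e_0-e_1,e_1\rangle_M$. Therefore
\begin{equation}
\label{eqn: first-step}
\|e_1\|\le\|e_0\|,\qquad\phi_1\le\|e_0\|^2/4.
\end{equation}

\section{Two linear rates of FISTA}
\label{sec: upper}

Put $\alpha=(1+2q)^{1/3}$, $\theta=\alpha^3-\alpha$ and $\gamma=\alpha(\alpha-1)\theta$. We use one Lyapunov function for each rate:
\begin{align*}
\mathcal E(k)&=\alpha^4\phi_k+\tfrac12\|\delta_k+\theta e_k\|_M^2-\tfrac\gamma2\|e_k\|_M^2,\\
\mathcal H(k)&=(1+2q)\|e_k\|_Q^2+2(1+q)h_k+\|\delta_k\|^2+2q\langle\delta_k,e_k\rangle_M.
\end{align*}

\begin{theorem}
\label{thm: upper}
Let $\mu I\preceq A^TA\preceq LI$ and $0<s\le1/L$. For every $k\ge1$, FISTA applied to~\eqref{eqn: lasso} satisfies
\begin{align}
\Obj(k)+\Sub(k)&\le C\,(1+2q)^{-2k/3},\label{eqn: rate1}\\
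\Obj(k)+\Sub(k)&\le(C\kappa)^{5d}\,(1+2q)^{-k}.\label{eqn: rate2}
\end{align}
\end{theorem}

\begin{proof}
Note that $sG_s(y_k)=\beta\delta_k-\delta_{k+1}$. Since $\beta\ge1/3$, shifting an index by one costs only a constant factor. The proof has three steps.

\medskip\noindent\textbf{(1) The dimension-free rate.}
From $2q=\alpha^3-1\ge3\alpha(\alpha-1)$ we get $\gamma=\alpha^2(\alpha-1)^2(\alpha+1)\le\frac89\alpha q^2$. Thus $\gamma\|\cdot\|_M^2\le\frac89\alpha\|\cdot\|_Q^2$, and
\begin{equation}
\label{eqn: E-lower}
\mathcal E(k)\ge\tfrac19\phi_k+\tfrac12\|\delta_k+\theta e_k\|_M^2.
\end{equation}
Write $e=e_{k+1}$ and $\delta=\delta_{k+1}$. The identity $\delta_k+\theta e_k=(\alpha\delta+\theta e)+\alpha^3(\beta\delta_k-\delta)$ gives
\[
\tfrac12\|\delta_k+\theta e_k\|_M^2\ge\tfrac12\|\alpha\delta+\theta e\|_M^2+\alpha^3\langle\beta\delta_k-\delta,\alpha\delta+\theta e\rangle_M.
\]
Apply~\eqref{eqn: ineq-a} and~\eqref{eqn: ineq-b} to the last term. As $\alpha+\theta=\alpha^3$, we obtain
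\[
\mathcal E(k)\ge\alpha^6\phi_{k+1}+\tfrac12\|\alpha\delta+\theta e\|_M^2-\tfrac\gamma2\|e-\delta\|_M^2+\tfrac{\alpha^4}2\|\delta\|_Q^2+\tfrac{\alpha^3\theta}2\|e\|_Q^2.
\]
Now subtract $\alpha^2\mathcal E(k+1)$. The terms $\langle\delta,e\rangle_M$ cancel by the choice of $\gamma$, and $(\alpha^2-1)(\theta^2-\gamma)=\theta\gamma$. Hence
\[
2\big(\mathcal E(k)-\alpha^2\mathcal E(k+1)\big)\ge\alpha^4\|\delta\|_Q^2-\gamma\|\delta\|_M^2+\theta\big(\alpha^3\|e\|_Q^2-\gamma\|e\|_M^2\big)\ge0.
\]
By~\eqref{eqn: first-step}, $\mathcal E(1)\le C\|e_0\|^2$. By~\eqref{eqn: E-lower} and $\theta\le2q$, each of $\phi_k$, $\|e_k\|_Q^2$ and $\|\delta_k\|_M^2$ is then at most $C\alpha^{-2k}\|e_0\|^2$ for $k\geq1$. Since $\|\delta_k\|^2=\|\delta_k\|_M^2+\|e_k-e_{k-1}\|_Q^2$, this proves~\eqref{eqn: rate1}.

\medskip\noindent\textbf{(2) Only the hinges slow down $\mathcal H$.}
Completing the square gives
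\begin{equation}
\label{eqn: H-lower}
\mathcal H(k)\ge2q\|e_k\|_Q^2+2(1+q)h_k+\|\delta_k+qMe_k\|^2.
\end{equation}
Add $2$ times~\eqref{eqn: ineq-a} to $2q$ times~\eqref{eqn: ineq-b}. The result is
\[
\mathcal H(k+1)+\|\delta_{k+1}\|_M^2\le\|e_k\|_Q^2+2h_k+2q\beta\langle\delta_k,e_k\rangle_M+2\beta(1+q)\langle\delta_k,\delta_{k+1}\rangle_M.
\]
The last term is at most $\|\delta_{k+1}\|_M^2+\beta^2(1+q)^2\|\delta_k\|_M^2$. Since $M\preceq(1-q^2)I$ and
\begin{equation}
\label{eqn: underdamped}
(1+q)^2(1-q^2)<1+2q,
\end{equation}
we conclude that
\begin{equation}
\label{eqn: H-step}
\mathcal H(k+1)\le\beta\big(\mathcal H(k)+2qh_k\big)\le\frac{\mathcal H(k)}{1+q},
\end{equation}
where the second inequality uses~\eqref{eqn: H-lower}. From~\eqref{eqn: H-lower}, \eqref{eqn: H-step} and~\eqref{eqn: optimality} we also have
\begin{equation}
\label{eqn: H-controls}
\|e_k\|^2\le q^{-3}\mathcal H(k),\qquad \phi_k+\|\delta_k\|^2+\|n_{k+1}\|^2\le Cq^{-1}\mathcal H(k).
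\end{equation}

\medskip\noindent\textbf{(3) Each hinge costs a factor $C\kappa^2$.}
Fix $\ell\ge1$. We may assume $\mathcal H(\ell)>0$. Letting $g$ range over the hinges in~\eqref{eqn: hinges}, inequality~\eqref{eqn: H-step} gives
\[
\mathcal H(\ell)\le\beta^{\ell-1}\mathcal H(1)\prod_g\ \prod_{k=1}^{\ell-1}\big(1+q\,\omega_g(k)\big),\qquad\omega_g(k)=\frac{2g(x_k)}{\mathcal H(k)}\in[0,1].
\]
Consider a hinge $g$ with slope $a$, acting on coordinate $i$. Let $k'$ be the last index in $[1,\ell-1]$ with $g(x_{k'})>0$. If there is none, its product equals $1$. Since $x_{k'}^i\neq0$, we have $|n_{k'}^i|=a$. By~\eqref{eqn: H-controls}, $a^2\le Cq^{-1}\mathcal H(k'-1)$.

For $k=k'-1-m$ with $m\ge0$, we have $g(x_k)\le a\|e_k\|$ and $\mathcal H(k)\ge(1+q)^m\mathcal H(k'-1)$. Therefore, with an absolute constant $C_*\ge1$,
\begin{equation}
\label{eqn: omega}
\omega_g(k)\le C_*\kappa\,(1+q)^{-m/2}.
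\end{equation}
Let $m_*$ be the least integer with $(1+q)^{m_*/2}\ge C_*\kappa$. Use $\omega_g\le1$ for $k=k'$ and for $m<m_*$, and use~\eqref{eqn: omega} for $m\ge m_*$. This yields
\[
\prod_{k=1}^{\ell-1}\big(1+q\,\omega_g(k)\big)\le(1+q)^{m_*+1}\exp\Big(q\sum_{m\ge0}(1+q)^{-m/2}\Big)\le C\kappa^2.
\]
There are $2d$ hinges, and $\mathcal H(1)\le C\|e_0\|^2$ by~\eqref{eqn: first-step}. So $\mathcal H(\ell)\le(C\kappa)^{4d}\beta^\ell\|e_0\|^2$, and~\eqref{eqn: H-controls} gives~\eqref{eqn: rate2}.
\end{proof}

Hinges with comparable slopes can be charged together. A long slow phase therefore requires slopes on many different scales.

\begin{corollary}
\label{coro: scales}
In Theorem~\ref{thm: upper}, suppose that the positive slopes in~\eqref{eqn: hinges} are covered by $n$ intervals of the form $[a,\kappa a]$. Then~\eqref{eqn: rate2} holds with the prefactor $(Cd\kappa^5)^n$.
\end{corollary}

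\begin{proof}
Assign each nonzero hinge to one interval, and let $g$ in step (3) be the sum of the hinges assigned to $[a,\kappa a]$. Then $g(x_k)\le\kappa a\sqrt d\,\|e_k\|$, and $g(x_k)>0$ implies $\|n_k\|\ge a$. So~\eqref{eqn: omega} holds with $\sqrt d\,\kappa^2$ in place of $\kappa$, and each group costs a factor $Cd\kappa^4$.
\end{proof}

\section{A chain of bouncing balls}
\label{sec: chain}

In this section $q$ is smaller than a suitable absolute constant. Fix $J\ge1$; no constant below depends on $J$. Put
\begin{equation}
\label{eqn: parameters}
\Omega=\frac4{\sqrt q},\qquad\epsilon=\frac1{\log^2(1/q)},\qquad\eta=\epsilon^6,\qquad\tau_j=\Big(\frac{\epsilon^8}{\Omega}\Big)^j,\qquad T=\frac32\log(\epsilon^2\Omega).
\end{equation}
We often use that $\sqrt\epsilon\,T\le1$, and that any fixed positive power of $q$ is eventually smaller than any fixed power of $\epsilon$.

Ball $j\in\{0,\dots,J\}$ has a position $u_j\in\mathbb R$ and a velocity $v_j\in\mathbb R$. Subscripts now label balls. The iteration number is written in parentheses or omitted, and a superscript $+$ denotes the next iteration. Define
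\[
w_j=u_j+\beta qv_j,\qquad\sigma_j=\eta w_{j+1},\qquad p_j=\min\{\Omega w_j,\tau_j\},\qquad r_j=(-\Omega w_j-\sigma_j)_+.
\]
State variables of nonexistent balls, as well as $r_{-1}$ and empty maxima, are zero. The chain evolves by
\begin{equation}
\label{eqn: chain}
\left\{\begin{aligned}
&v_j^+=\beta v_j-qF_j,\qquad F_j=w_j+\Omega(p_j-r_j)-\eta r_{j-1},\\
&u_j^+=u_j+qv_j^+=w_j-q^2F_j.
\end{aligned}\right.
\end{equation}
Initially $u_0=1/(3\Omega)$, and all other positions and all velocities vanish.

The term $\Omega p_j$ is a constant gravity above the height $\tau_j/\Omega$ and a stiff spring below it. The term $\Omega r_j$ is a second, one-sided spring. When compressed, it pushes the next ball upward with the force $\eta r_j$.

Let $H_\tau(t)=\int_0^t\min\{z,\tau\}\,dz$ and $V_j(z)=H_{\tau_j}(\Omega z)+H_0(\Omega z+\sigma_j)$. Then $V_j$ is nonnegative and convex, and $V_j'(w_j)=\Omega(p_j-r_j)$. For $\nu\in\{\frac23,\frac56,5\}$ we use the positive definite form
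\[
\Pi_\nu(u,v)=(v+(2-\nu)u)^2+(1-\nu)^2u^2
\]
and the Lyapunov functions
\[
N_j^{(\nu)}=\sqrt{\Pi_\nu(u_j,v_j)+2V_j(u_j)},\qquad N_j=N_j^{(2/3)},\qquad\uN_j=\sqrt{\Pi_{2/3}(u_j,v_j)+2V_j(w_j)}.
\]
We also put $\zeta_j=(u_j+v_j)/(1+q)$.

The three functions $N_j^{(\nu)}$ agree up to absolute constant factors. The function $\sqrt{2H_\tau}$ is $1$-Lipschitz and dominates $|\min\{\cdot,\tau\}|$. Since $\Omega|w_j-u_j|\le4\sqrt q\,|v_j|$, it follows that
\begin{equation}
\label{eqn: sizes}
\uN_j=(1+O(\sqrt q))N_j,\qquad|u_j|+|v_j|+|w_j|+|\zeta_j|+|p_j|+r_j\le CN_j.
\end{equation}
Finally, $2H_\tau(t)=t^2$ for $t\le\tau$ and $2H_\tau(t)\ge\tau t$ for $t>\tau$, so
\begin{equation}
\label{eqn: height}
|u_j|\le\max\big\{N_j/\Omega,\ N_j^2/(\Omega\tau_j)\big\}.
\end{equation}

\begin{lemma}
\label{lem: ball}
Let $E_j=\eta r_{j-1}+\eta N_{j+1}+\sqrt q\,N_j$. Every step of~\eqref{eqn: chain} satisfies
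\begin{align}
N_j^+&\le(1-\tfrac23q)N_j+CqE_j,\label{eqn: up}\\
(N_j^{(5/6)})^+&\le(1-\tfrac56q)N_j^{(5/6)}+Cq(\Omega\tau_j+E_j),\label{eqn: up-future}\\
(N_j^{(5)})^+&\le(1-5q)N_j^{(5)}+CqE_j\qquad\text{if }N_j\le\tau_j/2,\label{eqn: up-past}\\
\uN_j^+&\ge(1-\tfrac23q)\uN_j-C_0\,q\,(|u_j|+|p_j|+r_j+E_j),\label{eqn: low}\\
\zeta_j^+&=(1-q)\zeta_j+q\Omega(r_j-p_j)+q\eta r_{j-1}+O(q^2N_j),\label{eqn: momentum}
\end{align}
where $C_0$ is an absolute constant.
\end{lemma}

\begin{proof}
Identity~\eqref{eqn: momentum} follows from $\zeta_j^+=u_j/(1+q)+v_j^+$ and $\beta=1-2q+O(q^2)$. We prove the four inequalities in three steps.

\medskip\noindent\textbf{(1) Isolating one ball.}
Call a step \emph{isolated} if $\sigma_j$ is held fixed and $\eta r_{j-1}$ is omitted from $F_j$. Restoring this force changes $v_j^+$ by $q\eta r_{j-1}$, and changes $u_j^+$ and $w_j^+$ by $O(q^2\eta r_{j-1})$. Also,
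\[
|\sigma_j^+-\sigma_j|=\eta\,|\beta qv_{j+1}^+-q^2F_{j+1}|\le Cq\eta(N_{j+1}+qN_j).
\]
Each Lyapunov function is $C$-Lipschitz in $v_j$ and $\sigma_j$, and $C\Omega$-Lipschitz in $u_j$ and $w_j$. Its values after a true and an isolated step thus differ by at most $CqE_j$. As $|\sigma_j|\le C\eta N_{j+1}$, it suffices to treat an isolated step with $|\sigma_j|+\sqrt qN_j$ in place of $E_j$. We drop the index $j$. If $N=0$, the isolated ball does not move, so assume $N>0$.

\medskip\noindent\textbf{(2) The iterative differences.}
Write $\Delta$ for the change in one step, and $\simeq$ for equality up to $O(q^{3/2}N^2)$. We have $F=w+V'(w)=O(\Omega N)$, $v^+=v+O(\sqrt qN)$ and $q^2F^2\simeq16q(p-r)^2$. Squaring $\beta v=v^++qF$ and expanding $u^+=u+qv^+$, we find
\begin{align*}
\Delta(v^2)&\simeq-q\big[4v^2+2uv+16(p-r)^2\big]-2qV'(w)v^+,\\
\Delta(uv)&\simeq q\big[v^2-2uv-u^2-wV'(w)\big],\\
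\Delta(u^2)&\simeq2q\,uv.
\end{align*}
With $\psi=\tau(\Omega w-\tau)_+$, the definitions give
\[
V(w)=\tfrac12(p^2+r^2)+\psi,\qquad wV'(w)=p^2+r^2+\psi+r\sigma.
\]
Combining these formulas yields
\begin{equation}
\label{eqn: Pi-step}
\Delta\Pi_\nu+2qV'(w)v^+\simeq-q\big[2\nu\big(\Pi_\nu+2V(w)\big)+D_\nu+2(2-\nu)r\sigma\big],
\end{equation}
where
\[
D_\nu=4(1-\nu)^3u^2+4(1-\nu)(p^2+r^2)+(4-6\nu)\psi+16(p-r)^2.
\]
Since $V$ is convex and $V'$ is $2\Omega^2$-Lipschitz, we also have
\begin{align*}
V(u^+)-V(u)&\le V'(w)(u^+-u)+\Omega^2(u^+-w)^2\simeq qV'(w)v^+,\\
V(w^+)-V(w)&\ge V'(w)(\beta qv^+-q^2F)\simeq qV'(w)v^+-16q(p-r)^2.
\end{align*}
Insert these into~\eqref{eqn: Pi-step} and use $qV(w)\simeq qV(u)$. We obtain
\begin{align}
\Delta\big((N^{(\nu)})^2\big)&\le-q\big[2\nu(N^{(\nu)})^2+D_\nu\big]+CqN(|\sigma|+\sqrt qN),\label{eqn: square-up}\\
\Delta\big(\uN^2\big)&\ge-q\big[\tfrac43\uN^2+D_{2/3}+32(p-r)^2\big]-CqN(|\sigma|+\sqrt qN).\label{eqn: square-low}
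\end{align}

\medskip\noindent\textbf{(3) Estimating $D_\nu$.}
For $\nu=\frac23$ the coefficient of $\psi$ vanishes, so $0\le D_{2/3}\le CN(|u|+|p|+r)$. For $\nu=\frac56$ we have $D_{5/6}\ge-\psi\ge-C\Omega\tau N$.

If $N\le\tau/2$, then $2H_\tau(\Omega w)\le\uN^2\le\tau^2$. Hence $p=\Omega w$, $\psi=0$ and $-pr=r^2+r\sigma$. By~\eqref{eqn: height}, $|u|\le N/\Omega$. Therefore
\[
D_5=-256u^2-32pr\ge-CN(|\sigma|+qN).
\]
It remains to take square roots. For $a>0$, use $\sqrt{a^2+z}\le a+z/(2a)$ in~\eqref{eqn: square-up}. In~\eqref{eqn: square-low}, use $\sqrt{(a^2-z)_+}\ge a-z/a$ for $z\ge0$, with $a=(1-\frac23q)\uN$.
\end{proof}

We record some consequences. Since $r_{j-1},r_j\ge0$, $p_j\le\tau_j$ and $|p_j|\le2\tau_j-p_j$, identity~\eqref{eqn: momentum} gives
\begin{align}
q(|p_j|+r_j)&\le(\zeta_j^+-\zeta_j)/\Omega+Cq(\tau_j+N_j/\Omega),\label{eqn: telescope}\\
\zeta_j^+&\ge(1-q)\zeta_j+q\eta r_{j-1}-q\Omega\tau_j-Cq^2N_j.\label{eqn: push}
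\end{align}
Let $S=\max_jN_j$. Then $E_j\le C\eta S$. From~\eqref{eqn: sizes}, \eqref{eqn: up} and~\eqref{eqn: low} we get
\begin{equation}
\label{eqn: crude}
N_j^+\ge(1-C\sqrt q)N_j-CqE_j,\qquad(1-C\sqrt q)S\le S^+\le(1-q/2)S.
\end{equation}
In particular $S$ decreases to zero. The next theorem limits its speed.

\begin{theorem}
\label{thm: chain}
For sufficiently small $q$ and every $J\ge1$, the chain~\eqref{eqn: chain} satisfies
\[
S(k)\ge\tfrac12\,\tau_1^{\,1+qk/T}\qquad\text{for }0\le k<JT/q.
\]
\end{theorem}

\begin{proof}
Let $k_j$ be the first iteration with $S\le\tau_j/2$. We show by induction that at iteration $k_j$
\begin{equation}
\label{eqn: hypothesis}
N_j\ge\tau_j/4,\qquad\max_{i>j}N_i\le\epsilon^5\tau_j,\qquad\zeta_{j+1}\ge-\epsilon^7\tau_j,
\end{equation}
and that $k_{j+1}-k_j>T/q$ for $j<J$. This suffices: for $j=\lfloor qk/T\rfloor+1\le J$ we then have $k<k_j$, so $S(k)>\tau_j/2$.

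Initially $N_0=\frac13+O(q)$ and the other $N_i$ vanish. Thus $k_0=0$ and~\eqref{eqn: hypothesis} holds for $j=0$.

Assume~\eqref{eqn: hypothesis} for some $j<J$. The chain is invariant under a common positive scaling of all positions, velocities and thresholds. We may therefore take $\tau_j=1$, so that $\Omega\tau_{j+1}=\epsilon^8$. We count iterations by $m=k-k_j$ and put $t=qm$. Note that $S\le\frac12$ for all $m\ge0$.

\medskip\noindent\textbf{(1) The earlier balls decay quickly.}
Let $U=\max_{i\le j}N_i^{(5)}$ and $X=\max_{i>j}N_i$. For $i\le j$ we have $N_i\le S\le\tau_i/2$, so~\eqref{eqn: up-past} applies. Together with~\eqref{eqn: up}, it gives an absolute constant $C_1$ such that
\[
U^+\le(1-4q)U+C_1q\eta X,\qquad X^+\le(1-\tfrac23q)X+C_1q\eta(U+X).
\]
Hence $X+C_1\eta U$ is multiplied in each step by at most $1-\nu_0q$, where $\nu_0=\frac23-2C_1\eta$. Its initial value is at most $2\epsilon^5$. Substituting back into the inequality for $U$, we get for all $t\ge0$
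\begin{equation}
\label{eqn: UX}
X\le2\epsilon^5e^{-\nu_0t},\qquad U\le Ce^{-4t}+C\epsilon^{11}e^{-\nu_0t}.
\end{equation}
Since $\eta T\le1$, we also have $e^{-\nu_0t}\le Ce^{-2\min\{t,T\}/3}$.

\medskip\noindent\textbf{(2) Ball $j$ launches ball $j+1$.}
For ball $j$ we have $|u_j|+E_j\le C\eta$, by~\eqref{eqn: height}. Let $t_0\ge1$ and $m_0=\lceil t_0/q\rceil$. Iterating~\eqref{eqn: low} and comparing with~\eqref{eqn: UX} gives
\[
C(e^{-4t_0}+\epsilon)\ge\uN_j(m_0)\ge\tfrac15e^{-t_0}-C\sum_{m<m_0}q\,(|p_j|+r_j+\eta).
\]
Fix $t_0$ to be a sufficiently large absolute constant. For small $q$, the sum $\sum_{m<m_0}q(|p_j|+r_j)$ is then bounded below by a positive absolute constant.

Next, $(-p_j)_+\le r_j+|\sigma_j|$, so $|p_j|+r_j\le(p_j-r_j)+4r_j+C\eta$. Summing~\eqref{eqn: momentum} shows that $\sum_{m<m_0}q(p_j-r_j)=O(1/\Omega)$. Therefore
\[
\sum_{m<m_0}q\,r_j\ge\iota
\]
for an absolute constant $\iota>0$.

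Let $m_1=\lceil q^{-1}\log(1/\epsilon)\rceil$ and $t_1=qm_1$. Then $m_0\le m_1\le T/q$ and $(1-q)^{m_1}\ge\epsilon/2$. Iterating~\eqref{eqn: push} for ball $j+1$, we obtain
\begin{equation}
\label{eqn: launch}
\zeta_{j+1}(m_1)\ge(1-q)^{m_1}(\iota\eta-\epsilon^7)-\epsilon^8-Cq\ge\iota\epsilon^7/4.
\end{equation}

\medskip\noindent\textbf{(3) Ball $j+1$ decays slowly.}
Put $Y=\uN_{j+1}+C_0\zeta_{j+1}/\Omega$, so that $Y=(1+O(\sqrt q))N_{j+1}$. Insert~\eqref{eqn: telescope} and~\eqref{eqn: height} into~\eqref{eqn: low}. This gives
\begin{equation}
\label{eqn: Y-step}
Y^+\ge(1-\tfrac23q)Y-Cq\big(\tau_{j+1}+\epsilon^{-8}Y^2+\sqrt q\,Y+\eta(U+X)\big).
\end{equation}
We claim that
\[
Y\ge B(t):=\epsilon^9e^{-(2/3+\sqrt\epsilon)(t-t_1)}\qquad\text{for }t_1\le t\le T.
\]
On this interval, $\epsilon^9e^{-2t/3-1}\le B\le\epsilon^9$ and $e^{-4t}\le\epsilon^4e^{-4(t-t_1)}$. Using $e^{-2T/3}=1/(\epsilon^2\Omega)$ and~\eqref{eqn: UX}, we get
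\[
\tau_{j+1}+\eta(U+X)\le C\epsilon B.
\]
The claim holds at $t_1$ by~\eqref{eqn: launch} and~\eqref{eqn: sizes}. If $B\le Y\le2B$, then~\eqref{eqn: Y-step} gives
\[
Y^+\ge(1-\tfrac23q-Cq\epsilon)B(t)\ge B(t+q).
\]
If $Y>2B$, the first inequality in~\eqref{eqn: crude} gives $Y^+\ge(1-C\sqrt q)Y-Cq\epsilon B\ge B(t+q)$. This proves the claim.

At $m=\lfloor T/q\rfloor$ we therefore have $S\ge B/2\ge\tau_{j+1}/(6\epsilon)>\tau_{j+1}/2$. As $S$ is decreasing, $k_{j+1}-k_j>T/q$.

\medskip\noindent\textbf{(4) The hypothesis is restored.}
For $t\ge T$, estimate~\eqref{eqn: UX} gives $U\le C\epsilon\tau_{j+1}$. For the later balls let $Z=\max_{i>j+1}N_i^{(5/6)}$. Since $\Omega\tau_{j+2}=\epsilon^8\tau_{j+1}\le\eta\tau_{j+1}$, inequality~\eqref{eqn: up-future} gives an absolute constant $C_2$ with
\[
Z^+\le(1-\tfrac45q)Z+C_2q\eta(\tau_{j+1}+r_{j+1}).
\]
By~\eqref{eqn: telescope}, the quantity $\widetilde Z=Z-C_2\eta\zeta_{j+1}/\Omega$ satisfies
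\[
\widetilde Z^+\le(1-\tfrac45q)\widetilde Z+Cq\eta(\tau_{j+1}+X/\Omega).
\]
Using $X\le e^{-t/2}$, we conclude that
\[
Z\le C\big(e^{-4t/5}+\eta\tau_{j+1}+e^{-t/2}/\Omega\big)\le C\eta\tau_{j+1}\qquad\text{for }t\ge T.
\]
Here we used $e^{-4T/5}=(\epsilon^2\Omega)^{-6/5}$, $e^{-T/2}=(\epsilon^2\Omega)^{-3/4}$ and $\eta\tau_{j+1}=\epsilon^{14}/\Omega$. This proves the second part of~\eqref{eqn: hypothesis} for $j+1$.

If ball $j+2$ exists, then~\eqref{eqn: push} and $e^{-T}=(\epsilon^2\Omega)^{-3/2}$ give, for $t\ge T$,
\[
\zeta_{j+2}\ge-Ce^{-t}-\epsilon^8\tau_{j+1}-Cq\ge-\epsilon^7\tau_{j+1}.
\]
This is the third part. Finally, $S\ge\tau_{j+1}/4$ at iteration $k_{j+1}$, by~\eqref{eqn: crude} and the minimality of $k_{j+1}$. At that iteration $N_i\le C\epsilon\tau_{j+1}$ for all $i\ne j+1$. Hence $N_{j+1}=S$, which proves the first part.
\end{proof}

\section{Slow convergence of FISTA on the Lasso}
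\label{sec: lower}

We now realize the chain as an exact linear image of FISTA. Each ball uses two coordinates at which $x^\star$ vanishes and one at which $x^\star$ is positive.

\begin{theorem}
\label{thm: lower}
There are absolute constants $\kappa_0$ and $C$ with the following property. Let $s=1/L$, $\kappa=L/\mu\ge\kappa_0$ and $d\ge6$. Then there is a problem~\eqref{eqn: lasso} in dimension $d$, for which $A^TA$ has only the eigenvalues $\mu$ and $L$, and an initial point, such that
\[
\max\{\Err(k),\Err(k+1)\}\ge\kappa^{-4}\exp\left(-\Big(\frac43+C\,\frac{\log\log\kappa}{\log\kappa}\Big)\frac{k}{\sqrt\kappa}\right)
\]
for all $1\le k\le\frac19(d-5)\sqrt\kappa\log\kappa$ and for both $\Err=\Obj$ and $\Err=\Sub$.
\end{theorem}

\begin{proof}
After scaling $\Phi$, we may assume $L=s=1$ and $\mu=q^2$. Let $J=\lfloor d/3\rfloor-1\ge(d-5)/3$, and let $u(k),v(k),w(k)\in\mathbb R^{J+1}$ be generated by~\eqref{eqn: chain}.

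\medskip\noindent\textbf{(1) The data.}
Let $\mathbf e_0,\dots,\mathbf e_J$ be the standard basis of $\mathbb R^{J+1}$, and put $\mathbf e_{J+1}=0$. Define a matrix $K$ with $2J+2$ rows and a vector $a$ of thresholds as follows. For each $j$, include
\begin{itemize}
\item the row $q\Omega\,\mathbf e_j^T$, with threshold $q\tau_j$;
\item the row $q(\Omega\mathbf e_j+\eta\mathbf e_{j+1})^T$, with threshold $0$.
\end{itemize}
With the minimum taken coordinatewise, the position update in~\eqref{eqn: chain} becomes
\begin{equation}
\label{eqn: chain-matrix}
u^+=(1-q^2)w-K^T\min\{Kw,a\}.
\end{equation}
Since $\|K\|^2\le5q^2\Omega^2=80q\le1-q^2$, we can define the $d\times(J+1)$ matrix
\[
W=\begin{pmatrix}K\\ \big((1-q^2)I-K^TK\big)^{1/2}\\ 0\end{pmatrix},\qquad\text{which satisfies }W^TW=(1-q^2)I.
\]
Put $A=(I-WW^T)^{1/2}$. Then $A^TA$ has exactly the eigenvalues $q^2$ and $1$.

Let $\lambda=1+\sup_k\|w(k)\|$, which is finite by~\eqref{eqn: sizes} and~\eqref{eqn: crude}. Define $x^\star$ and $\xi$ by
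\[
\big((x^\star)^i,\xi^i\big)=\begin{cases}(0,\ \lambda-a^i),&i\le2J+2,\\ (\lambda,\ \lambda),&i>2J+2,\end{cases}
\]
and set $b=Ax^\star+A^{-1}\xi$. Then $-\nabla f(x^\star)=\xi$ is a subgradient of $\lambda\|\cdot\|_1$ at $x^\star$, so $x^\star$ is the minimizer. We start from $x_0=x^\star+Wu(0)/(1-q^2)$, for which $0<\|x_0-x^\star\|\le1$.

\medskip\noindent\textbf{(2) The iterates.}
We claim that for all $k\ge0$
\begin{equation}
\label{eqn: image}
W^T(x_k-x^\star)=u(k),\qquad W^T(y_k-x^\star)=w(k).
\end{equation}
This holds for $k=0$. Assume it for $k$, and put $z=Ww(k)$, so that $\|z\|\le\lambda-1$. Then $y_k-\nabla f(y_k)=x^\star+\xi+z$. Soft-thresholding gives
\[
(x_{k+1}-x^\star)^i=\begin{cases}(z^i-a^i)_+=z^i-\min\{z^i,a^i\},&i\le2J+2,\\ z^i,&i>2J+2.\end{cases}
\]
Multiplying by $W^T$ and using~\eqref{eqn: chain-matrix}, we obtain the first identity in~\eqref{eqn: image} for $k+1$. The second follows from $w(k+1)=u(k+1)+\beta(u(k+1)-u(k))$.

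\medskip\noindent\textbf{(3) The errors.}
By the definition of $N_j$, we have $S\le C(\Omega\|u\|+\|v\|)$. Moreover,
\[
qv(k+1)=u(k+1)-u(k)=\beta^{-1}\big(w(k+1)-u(k+1)\big).
\]
Use~\eqref{eqn: image}, $\|W\|\le1$ and $\|x_{k+1}-x^\star\|\le\|y_k-x^\star\|$. It follows that each of
\[
\|x_k-x^\star\|+\|x_{k+1}-x^\star\|\qquad\text{and}\qquad\|y_k-x^\star\|+\|y_{k+1}-x^\star\|
\]
is at least $qS(k+1)/C$. By~\eqref{eqn: growth},
\[
\max\{\Err(k),\Err(k+1)\}\ge q^6S(k+1)^2/C.
\]
The parameters~\eqref{eqn: parameters} satisfy
\[
T=\frac38\log\kappa+O(\log\log\kappa),\qquad\frac{2\log(1/\tau_1)}{T}=\frac43+O\Big(\frac{\log\log\kappa}{\log\kappa}\Big).
\]
For large $\kappa$, the stated range of $k$ therefore implies $k+1<JT/q$. Theorem~\ref{thm: chain} now gives the result, because $q^6\tau_1^2=q^7\epsilon^{16}/16$ eventually exceeds any constant multiple of $q^8=\kappa^{-4}$.
\end{proof}

Combining the upper and lower bounds shows what it costs to replace $1/4$ by a larger exponent.

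\begin{corollary}
\label{coro: price}
Let $s=1/L$. For both error measures, the following hold.
\begin{itemize}
\item[\textbf{(1)}] If $c\le4/3$, then $\Gamma(c,d,\kappa)\le C$ for all $d$ and $\kappa$.
\item[\textbf{(2)}] If $4/3<c\le2$, there is $\kappa_c$ such that for all $\kappa\ge\kappa_c$ and $d\ge6$,
\[
\frac1{10}\Big(c-\frac43\Big)(d-5)-4\ \le\ \frac{\log\Gamma(c,d,\kappa)}{\log\kappa}\ \le\ 8\Big(c-\frac43\Big)d+1.
\]
\item[\textbf{(3)}] If $\kappa\ge4$ and $c\ge2+2/\sqrt\kappa$, then $\Gamma(c,d,\kappa)=\infty$ for every $d$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (1) follows from~\eqref{eqn: rate1}.

For the upper bound in (2), take the geometric mean of~\eqref{eqn: rate1} and~\eqref{eqn: rate2}, with weight $\frac32(c-\frac43)$ on the latter. For the lower bound, apply Theorem~\ref{thm: lower} at $k=\lfloor\frac19(d-5)\sqrt\kappa\log\kappa\rfloor$. It gives $\Gamma\ge\kappa^{-4}\exp((c-\frac43-o(1))qk)$, where $o(1)\to0$ as $\kappa\to\infty$, uniformly in $d$.

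For (3), take $A=\sqrt\mu I$ and $\|e_0\|=1$. Choose $b$ so that $x^\star$ lies far enough inside the positive orthant for all iterates to stay there. Then
\[
e_{k+1}=(1-q^2)\big((1+\beta)e_k-\beta e_{k-1}\big),\qquad e_{-1}=e_0.
\]
By~\eqref{eqn: underdamped}, the characteristic roots are nonreal, with squared modulus $\beta(1-q^2)$. Hence $\limsup_k\Err(k)/(\beta(1-q^2))^k>0$. Finally, for $q\le\frac12$ and $c\ge2+2q$,
\[
(1+2q)^{c/2}\beta(1-q^2)\ge(1+2q)^q(1-q^2)>1,
\]
because $q\log(1+2q)\ge2q^2\log2>\frac43q^2\ge-\log(1-q^2)$.
\end{proof}

\section{Conclusion and discussion}
\label{sec: discussion}

On the strongly convex Lasso, the exponent $1/4$ of~\cite{LSY} can be raised to $4/3$ with an absolute prefactor, and to $2$ with a prefactor depending only on $d$ and $\kappa$. At $s=1/L$ and for large $\kappa$ and $d$, both exponents are sharp, and the transition between them takes on the order of $d\sqrt\kappa\log\kappa$ iterations in the worst case. In particular, the quadratic loss and the $\ell_1$ penalty do not improve the dimension-free exponent beyond that of general smooth problems.

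The lower bound has several limitations. It uses $s=1/L$ to obtain the exact reduction~\eqref{eqn: image}, and we have not proved it for smaller steps. It controls one of any two consecutive iterates. The threshold $\kappa_0$ given by the proof is very large, and we have not tried to reduce it. The hard problems also have slopes spread over many scales, which Corollary~\ref{coro: scales} shows to be unavoidable. The sharp constant in front of $(c-4/3)d$ in Corollary~\ref{coro: price} remains open, as does the question whether a convolution matrix can produce an equally long slow phase.

\end{document}
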